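# A Root Condition and an Order Barrier for Sampled-Data Control Barrier Functions with Runge-Kutta Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data Control Barrier Functions (CBFs) enforce a constraint of relative degree $r$ through one step of a Runge-Kutta model. For $r\ge2$ the required inputs grow as the sample period shrinks, so guarantees that assume bounded controllers do not apply. We determine which explicit $r$-stage models are *safe*. This means that, under fast sampling and from bounded initial states, all inputs that meet the barrier inequalities and a speed limit keep the system near a compact safe set at all times. For fully actuated block integrators with unconstrained inputs, a configuration-dependent input matrix, and a growth condition on the drift, a model is safe if and only if an explicit polynomial has all its roots in the open unit disc. It follows that every safe model has order one. We construct a safe model for every $r$, which gives a convex safety filter for concave barriers. In contrast, for a chain of $r\ge3$ integrators with a particular damping controller, the minimum-norm filter built on the *exact* model keeps every sample in a safe interval, while the trajectory is unbounded for almost every initial state.

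## I. Introduction

Safety filters for nonlinear systems run on digital hardware, which holds each input over a sample period. A natural way to respect this is to predict the next sample and accept only inputs whose predictions are safe. The designer must then choose a model for the prediction. We study which choices make the physical system safe, and find that accuracy and safety are in conflict.

Control Barrier Functions (CBFs) [1] are commonly adapted to sampling by strengthening the continuous time condition [2], [3]. Taylor, Dorobantu, Cosner, Yue, and Ames [4], building on the stabilization framework of [5], instead impose a barrier inequality on an approximate discrete time model. They prove that consistency along the controller gives *practical safety* at sample times. They also show that an $r$-stage Runge-Kutta model turns a concave barrier of relative degree $r$ into a convex input constraint. Related predictive conditions appear in [6], [7]. The consistency theorem of [4] needs controllers that are bounded uniformly in the sample period $h$, and the inter-sample guarantee of [6] needs a bound on the vector field. However, at a boundary point with outward velocity the barrier inequality demands an input of order $h^{1-r}$. These results therefore leave open whether the inequality certifies safety when $r\ge2$.

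Two other bodies of work bear on this question. Sampling creates zeros, which approach the roots of the Euler-Frobenius polynomials and include unstable ones when $r\ge3$ [8], [9], [10]. A closely related instability affects spline methods for differential equations [11], and moving zeros by redefining a predicted output is a classical remedy [12]. Separately, Dahlquist [13] characterized convergent multistep methods by a root condition and deduced a limit on their order. We borrow that plan and his use of the Cayley transform. To our knowledge, no such characterization was known for safety filters.

In this work we develop one. Section II describes the setting and assigns a polynomial to each Runge-Kutta model. Section III defines safe models and shows how the order of a model restricts the roots of its polynomial. It also shows that one root outside the unit circle defeats *every* controller that satisfies the barrier inequalities, on a suitable linear system.

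Our main result, in Section IV, is that a model is safe for the class of systems in Section II exactly when all the roots lie in the open unit disc. The guarantee covers inter-sample behavior and assumes no bound on the input. No model of order two or more is safe in this sense. Section V constructs safe models and convex filters for every $r\ge2$. It then proves almost everywhere divergence of the minimum-norm filter with an exact model, for integrator chains with $r\ge3$ and a damping nominal controller. We prove the main result in Section IV and defer the remaining proofs to the appendix.

## II. Sampled-Data Control

Fix $r\ge2$. We consider the block integrator

$$y^{(r)}=f(x)+g(y)u,\qquad x=(y,\dot y,\dots,y^{(r-1)}),\tag{1}$$

with configuration $y\in\mathbb R^m$ and unconstrained input $u\in\mathbb R^m$. The functions $f$ and $g$ are locally Lipschitz, and $g(y)$ is invertible. We assume that for each bounded set of pairs $(y,\dot y)$ there is a constant $K$ with

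$$|f(x)|\le K\Big(1+\sum_{j=2}^{r-1}|y^{(j)}|^{(r-2)/(j-1)}\Big).\tag{2}$$

The case $f=0$, $g=I$ is the *integrator chain*. The input equals $u_k$ on $[t_k,t_{k+1})$, where $t_k=kh$, and we write $x_k=x(t_k)$. Throughout, $K$ denotes a constant independent of $h$ and $k$ that may change between occurrences.

*Remark 1.* Condition (2) is automatic for $r=2$. For $r=3$ it allows linear growth in $\ddot y$. For $r=4$ it allows quadratic growth in $\ddot y$ and linear growth in $y^{(3)}$. It thus covers fully actuated rigid robots, robots with first-order linear motor dynamics, and the elastic joint model of [14].

**Definition 1** (*Runge-Kutta Model*). A *model* is a strictly lower triangular matrix $a\in\mathbb R^{r\times r}$ and a vector $b\in\mathbb R^r$ whose coefficients $c_j=b^\top a^{j-1}\mathbf 1$ satisfy $c_1=1$ and $c_r\ne0$. Writing (1) as $\dot x=F(x,u)$, its *prediction* $\hat y$ is the configuration block of

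$$x+h\sum_{i=1}^r b_iF(z_i,u),\qquad z_i=x+h\sum_{j<i}a_{ij}F(z_j,u).$$

The *predicted velocity* is $v=(\hat y-y)/h$.

Every model has classical order at least one. Order $p$ implies $c_j=1/j!$ for $j\le p$. The next lemma is an explicit form of the observation behind [4, Theorem 4].

**Lemma 1.** *The prediction is*

$$\hat y=y+\sum_{j=1}^{r-1}c_jh^jy^{(j)}+c_rh^r\big(f(x)+g(y)u\big).$$

In particular, $u\mapsto v$ is an affine bijection. We use the scaled variables

$$\xi=(\xi^1,\dots,\xi^{r-1}),\qquad \xi^j=h^{j-1}y^{(j)},\qquad w_k=h^{r-1}\big(f(x_k)+g(y_k)u_k\big).$$

With $c=(c_1,\dots,c_{r-1})$ we have $v_k=c\,\xi_k+c_rw_k$. Here and below, scalar matrices act separately on each of the $m$ components. For the integrator chain,

$$\xi_{k+1}=A\xi_k+Bw_k=Z\xi_k+Bv_k/c_r,\qquad Z=A-Bc/c_r,\tag{3}$$

where $A$ is upper triangular with $A_{ij}=1/(j-i)!$ for $j\geq i$, and $B_i=1/(r-i)!$.

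**Definition 2** (*Characteristic Polynomial*). Let

$$E_0=1,\qquad E_n(\sigma)=\sum_{j=1}^n\frac{(\sigma-1)^{j-1}}{j!}E_{n-j}(\sigma).\tag{4}$$

The *characteristic polynomial* of a model is

$$N(\sigma)=\sum_{j=1}^rc_j(\sigma-1)^{j-1}E_{r-j}(\sigma).\tag{5}$$

The $E_n$ are the normalized Euler-Frobenius polynomials. By induction, $E_n(1)=1$ and $\deg E_n=n-1$ for $n\ge1$. Hence $N$ has degree $r-1$, leading coefficient $c_r$, and $N(1)=1$. On sequences, $\sigma$ denotes the forward shift and $\Delta=\sigma-1$.

**Lemma 2.** *The sampled solutions of the integrator chain, with $y^{(r)}_k=u_k$, are exactly the sequences*

$$h^jy_k^{(j)}=\Delta^jE_{r-j}(\sigma)\theta_k,\qquad 0\le j\le r,\tag{6}$$

*where $\theta$ is an arbitrary sequence. The map $(\theta_0,\dots,\theta_{r-1})\mapsto x_0$ is a linear bijection, and $hv_k=\Delta N(\sigma)\theta_k$. The eigenvalues of $Z$ are the roots of $N$.*

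## III. Safe Runge-Kutta Models

In this section we define what it means for a model to certify safety. We then relate the roots of $N$ to the order of the model and to loss of safety.

**Definition 3** (*Compliant Inputs*). A *specification* consists of constants $\alpha,V>0$ and finitely many $C^2$ barriers $s_i:\mathbb R^m\to\mathbb R$ such that $\mathcal C=\{y: s_i(y)\ge0\text{ for all }i\}$ is nonempty and compact. A finite or infinite input sequence is *compliant* if at each of its steps

$$s_i(\hat y_k)-s_i(y_k)\ge-h\alpha s_i(y_k)\quad\text{for all }i,\tag{7}$$

$$|v_k|\le V.\tag{8}$$

*Remark 2.* Inequality (7) is the condition of [4] with a linear comparison function. The speed limit (8) is an added convex constraint on the input. If the barriers are affine, then (7) says that $y_k+v_k/\alpha\in\mathcal C$. This implies (8) with $V=\alpha(\operatorname{diam}\mathcal C+1)$ whenever the distance $d_{\mathcal C}(y_k)$ to $\mathcal C$ is at most one.

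**Definition 4** (*Safe Model*). A model is *safe* if the following holds for every $m$, every system (1)–(2), every specification, and every compact set $X_0$ of initial states with configurations in $\mathcal C$. For each $R>0$ there is an $h^*>0$ such that, for $h<h^*$ and $x_0\in X_0$, every compliant sequence gives a solution that exists and satisfies $d_{\mathcal C}(y(t))\le R$ on all the sample intervals the sequence covers.

*Remark 3.* We ask that all compliant inputs be safe because a filter passes a compliant nominal input unchanged. Unlike practical safety in [4], this definition covers the times between samples, and it lets $h^*$ depend on a bound for the initial derivatives.

**Definition 5** (*Root Condition*). A model satisfies the *root condition* if all roots of $N$ lie in the open unit disc.

Our first result shows that accurate models violate this condition.

**Theorem 1.** *Let $r\ge2$.*

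1. *The root condition implies $c_2>1/2$. It therefore fails for every model of order at least two.*
2. *If $r\ge3$, $c_2=1/2$, and $c_3=1/6$, then $N$ has a root of modulus greater than one. This applies to every model of order at least three.*

The next result describes the effect of such a root.

**Theorem 2.** *Suppose $N$ has a root of modulus greater than one. There exist a scalar linear system of the form (1) and a constant $Q$ with the following property. Fix $V,M>0$ and an initial state $(y_0,\dot y_0,0,\dots,0)$ with $|\dot y_0|\ge QV$. For all small $h$, every infinite input sequence satisfying (8) gives $|y_k|>M$ at some time $t_k\le Kh\log(1/h)$.*

*For the scalar integrator chain the same holds with the conclusion that $|y(t)|>M$ at some time $t\le Kh\log(1/h)$.*

*Remark 4.* Take the barriers $s_\pm(y)=1\mp y$. Then (7) implies $|v_k|\le3\alpha$ while $|y_k|\le2$. On the linear system of Theorem 2, every controller satisfying (7) therefore sends a fixed initial state with $y_0=0$ out of $[-2,2]$ at a sample time, for all small $h$. No such family of controllers is practically safe in the sense of [4]. This does not contradict the main theorem of [4], which assumes consistency along the controller.

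## IV. Practical Safety

We now show that the root condition is both necessary and sufficient for safety.

**Theorem 3.** *Let $r\ge2$. A model is safe if and only if it satisfies the root condition. In that case, for each system, specification, and set $X_0$ as in Definition 4, there is a constant $K$ such that for all small $h$, all compliant solutions from $X_0$ satisfy*

$$s_i(y(t))\ge-Kh,\qquad|\dot y(t)|\le K,\qquad|u_k|\le Kh^{1-r}.\tag{9}$$

*Every safe model has order exactly one.*

*Proof.* The last claim follows from the first and Theorem 1. We consider three cases, according to the largest modulus of a root of $N$.

**Case 1: All roots lie in the open unit disc.** Let $h\le\min\{1,1/\alpha\}$ and, without loss of generality, $R\le1/2$. Fix a compliant sequence. On the $k$th sample interval, with $\tau=(t-t_k)/h$,

$$\frac{dy}{d\tau}=h\xi^1,\qquad\frac{d\xi^j}{d\tau}=\xi^{j+1}\ \ (j<r-1),\qquad\frac{d\xi^{r-1}}{d\tau}=w_k+e(t),\tag{10}$$

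where

$$e(t)=h^{r-1}\big[f(x(t))-f(x_k)+(g(y(t))-g(y_k))u_k\big].$$

The error $e$ is continuous on each sample interval and vanishes at its left endpoint. Let $[0,T)$ be the largest interval, within the span of the input sequence, on which the solution exists, $|e|\le1$, and $d_{\mathcal C}(y)\le1$. The estimates below hold on $[0,T)$, with constants independent of $T$ and of the input sequence.

We first bound the scaled variables. By (10),

$$\xi_{k+1}=Z\xi_k+Bv_k/c_r+O(\sup|e|).$$

By Lemma 2, the powers of $Z$ decay geometrically. Since $|\xi_0|\le|x_0|$, $|v_k|\le V$, and $|e|\le1$, we get $|\xi_k|\le K$. Then $|w_k|=|v_k-c\,\xi_k|/|c_r|\le K$, and (10) gives $|\xi(t)|\le K$.

Thus $|\dot y|\le K$ and $|y^{(j)}|\le Kh^{1-j}$, so (2) gives $h^{r-1}|f(x(t))|\le Kh$. The matrix $g^{-1}$ is bounded on $\{d_{\mathcal C}\le1\}$, so $h^{r-1}|u_k|\le K$. Also $|g(y(t))-g(y_k)|\le Kh$. Together these yield

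$$|e(t)|\le Kh.\tag{11}$$

Next we compare the configuration with its prediction. By (10) and (11),

$$y_{k+1}-\hat y_k=h\Big[\sum_{j=2}^{r-1}\Big(\frac1{j!}-c_j\Big)\xi_k^j+\Big(\frac1{r!}-c_r\Big)w_k\Big]+O(h^2).\tag{12}$$

This error can be of order $h$, which is too large for one-step consistency. However, it telescopes. The vector $(A-I)\xi+Bw$ does not depend on $\xi^1$, and it is a triangular function of $(\xi^2,\dots,\xi^{r-1},w)$ with unit diagonal. Hence there is a row vector $L$, depending only on the model, such that the bracket in (12) equals

$$L\big((A-I)\xi_k+Bw_k\big)=L(\xi_{k+1}-\xi_k)+O(h).$$

The corrected configuration $\eta_k=y_k-hL\xi_k$ therefore satisfies

$$\eta_{k+1}=\eta_k+hv_k+O(h^2),\qquad|y(t)-\eta_k|\le Kh\quad(t_k\le t\le t_{k+1}).\tag{13}$$

Since $s_i$ is $C^2$, (13) and (7) give

$$\begin{aligned}s_i(\eta_{k+1})-s_i(\eta_k)&=h\nabla s_i(y_k)^\top v_k+O(h^2)\\&=s_i(\hat y_k)-s_i(y_k)+O(h^2)\\&\ge-h\alpha s_i(\eta_k)-Kh^2.\end{aligned}$$

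We have $s_i(\eta_0)\ge-Kh$. Summing a geometric series with ratio $1-h\alpha$ gives $s_i(\eta_k)\ge-Kh$, and then $s_i(y(t))\ge-Kh$.

On the compact set $\{d_{\mathcal C}=R\}$, the function $\min_is_i$ has a negative maximum. For small $h$ the continuous curve $y$ cannot reach this set, so $d_{\mathcal C}(y(t))<R\le1/2$. For small $h$, (11) also gives $|e|\le1/2$. The state is bounded for fixed $h$, so the solution can be continued. Thus $T$ is the end of the span of the input sequence, which may be infinite. This proves safety and (9).

**Case 2: Some root has modulus greater than one.** Take the scalar integrator chain, the barriers $s_\pm=1\mp y$, the speed limit $V=3\alpha$, and the initial state $(0,QV,0,\dots,0)$. The inputs defined by $v_k=-\alpha y_k$ are compliant while $|y_k|\le2$. Either a sample leaves $[-2,2]$, or the whole sequence is compliant and Theorem 2 gives a time with $|y(t)|>2$. Definition 4 fails with $R=1$.

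**Case 3: Some root $\lambda$ has modulus one.** Note that $\lambda\ne1$. Take the integrator chain in $\mathbb R^3=\mathbb C\times\mathbb R$ and the solution (6) given by

$$\theta_k=h\max\{k-r,0\}\,(\lambda^k,1).$$

It starts at $x_0=0$. The operator $\Delta N(\sigma)$ annihilates $(\lambda^k,1)$, and the scalar factor changes by at most $h$ per step. By Lemma 2, $|v_k|\le V$ for some $V$ independent of $h$ and $k$. For $\tau\in[0,1]$, Taylor's formula and (6) give

$$y(t_k+h\tau)=t_k\big(\lambda^k\varphi(\tau),1\big)+O(h),\qquad\varphi(\tau)=\sum_{j=0}^r\frac{\tau^j}{j!}(\lambda-1)^jE_{r-j}(\lambda).\tag{14}$$

The real polynomial $|\varphi|^2$ has degree $2r$, so $|\varphi(\tau_*)|\ne|\varphi(0)|$ for some $\tau_*\in(0,1)$. The compact sets

$$\Gamma=\{(tz,t):0\le t\le1,\ |z|=|\varphi(0)|\},\qquad\Gamma'=\{(z,1):|z|=|\varphi(\tau_*)|\}$$

are therefore disjoint. Choose a smooth barrier $s$ that equals $1$ near $\Gamma$ and equals $-1$ outside a compact neighborhood of $\Gamma$ disjoint from $\Gamma'$.

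For small $h$ and $t_k\le1$ we have $s(y_k)=s(\hat y_k)=1$, so these steps are compliant. During the last of them, $y(t_k+h\tau_*)$ lies within $O(h)$ of $\Gamma'$, which is at positive distance from $\mathcal C$. Hence the model is not safe. ∎

*Remark 5.* Relation (13) says that a safe model makes the system follow a single integrator. Transferring safety from such a reduced model is the idea of [15] in continuous time. Here the commands $v_k$ may jump at every sample.

*Remark 6.* Cases 2 and 3 use only integrator chains. On these systems Lemma 1 holds for Runge-Kutta methods with any number of stages, so additional stages cannot avoid the order barrier. The set in Case 3 need not be convex. For the midpoint rule used in [4], with $r=2$, an interval suffices. There $\lambda=-1$ and $\varphi(0)=0$, so the first component in (14) is $O(h)$ at all samples and grows linearly between them.

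*Remark 7.* The input bound in (9) has the best possible order for a violation of order $h$. Start the scalar integrator chain at $(1,1,0,\dots,0)$ with $|u|\le U$. Then $y(2R)\ge1+2R-U(2R)^r/r!$. Keeping $y\le1+R$ thus requires $U\ge r!\,2^{-r}R^{1-r}$, even without sampling.

## V. Control Synthesis & Divergence

In this section we construct safe models and use them in an optimization-based controller. We then examine the same controller with an exact prediction. Given a nominal input $u_k^d$, consider

$$u_k=\operatorname*{argmin}_{u\in\mathbb R^m}\ \tfrac12|u-u_k^d|^2\quad\text{subject to (7) and (8)}.\tag{OP}$$

**Theorem 4.** *Let $r\ge2$.*

1. *Every real polynomial $N$ of degree $r-1$ with $N(1)=1$ is the characteristic polynomial of a model with $b=(0,\dots,0,1)$. In particular, $N=\sigma^{r-1}$ gives a safe model.*
2. *Fix a safe model, a system (1)–(2), a specification with concave barriers, and a set $X_0$ as in Definition 4. For all small $h$, all $x_0\in X_0$, and arbitrary nominal inputs, (OP) is a convex program with a unique solution at every sample, and (9) holds for all time. If the barriers are affine, this remains true with (8) omitted.*

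Table I compares these models with those that are exact on the integrator chain, for which $c_j=1/j!$ and $N=E_r$. For $r=2$ the only root is $1-1/c_2$, so a model is safe exactly when $c_2>1/2$. Changing $a_{21}$ from $1/2$ to $1$ makes the midpoint rule safe.

| $r$ | Exact coefficients | Roots of $E_r$ | Safe coefficients, $N=\sigma^{r-1}$ |
|---|---|---|---|
| 2 | $1,\ \frac12$ | $-1$ | $1,\ 1$ |
| 3 | $1,\ \frac12,\ \frac16$ | $-2\pm\sqrt3$ | $1,\ \frac32,\ 1$ |
| 4 | $1,\ \frac12,\ \frac16,\ \frac1{24}$ | $-1,\ -5\pm2\sqrt6$ | $1,\ 2,\ \frac{11}6,\ 1$ |

**Table I.** Coefficients $c_1,\dots,c_r$ of exact and safe predictions.

The failures in Section IV use either a high initial speed or specially chosen inputs. One might hope that the minimum-norm filter avoids them from states near rest. The next result shows that it does not.

**Theorem 5.** *Let $r\ge3$ and $0<h\alpha<1$. Consider the scalar integrator chain with barriers $s_\pm=1\mp y$, the exact prediction $\hat y_k=y_{k+1}$, and the nominal input $u_k^d=-\alpha y_k^{(r-1)}$. Let $u_k$ be the input closest to $u_k^d$ that satisfies (7). If $|y_0|\le1$, then $|y_k|\le1$ for all $k$. However, for Lebesgue almost every initial state,*

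$$\sup_{t\ge0}|y(t)|=\infty.$$

On this system the exact prediction is also that of every Runge-Kutta method of order at least $r$. The closed loop is perfectly safe at sample times, and faster sampling does not remove the divergence. With a safe model in the same filter, Theorem 4 gives $|y(t)|\le1+Kh$ for small $h$, uniformly over bounded initial states with $|y_0|\le1$.

## VI. Conclusion

For the systems (1)–(2), we have characterized the explicit $r$-stage Runge-Kutta models whose barrier inequalities, together with a speed limit, certify practical safety. The criterion is a root condition. It can be met at every relative degree $r\ge2$, but only by models of order one. Input bounds, internal dynamics, and predictions that use past samples remain to be studied.

## Appendix

### A. Proof of Lemma 1

For $j<r$, let $Y_j$ collect the $y^{(j)}$ blocks of the stages $z_1,\dots,z_r$. Let $Y_r$ collect the values of $f+gu$ at the stages. Then $Y_j=\mathbf 1y^{(j)}+haY_{j+1}$ for $j<r$, and $\hat y=y+hb^\top Y_1$. Repeated substitution gives

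$$\hat y=y+\sum_{j=1}^{r-1}c_jh^jy^{(j)}+h^rb^\top a^{r-1}Y_r.$$

Only the $(r,1)$ entry of $a^{r-1}$ can be nonzero, and $z_1=x$. The last term is therefore $c_rh^r(f(x)+g(y)u)$. ∎

### B. Proof of Lemma 2

By Taylor's formula, the sampled chain is described by

$$\Delta\big(h^jy^{(j)}_k\big)=\sum_{i=1}^{r-j}\frac{h^{j+i}y_k^{(j+i)}}{i!},\qquad0\le j<r.$$

The sequences (6) satisfy these equations by (4). For $0\le j<r$, the polynomial $(\sigma-1)^jE_{r-j}$ has degree $r-1$ and vanishes to order exactly $j$ at $1$. These polynomials form a basis of the polynomials of degree less than $r$, which gives the bijection. The equation $\Delta^r\theta_k=h^ru_k$ determines the rest of $\theta$ for any input sequence. Lemma 1 and (5) give $hv_k=\Delta N(\sigma)\theta_k$.

System (3) is a chain of $r-1$ integrators with unit sample period. The same argument parametrizes it by $\xi^j=\Delta^{j-1}E_{r-j}(\sigma)\vartheta$ and $w=\Delta^{r-1}\vartheta$, so that $v=N(\sigma)\vartheta$. Setting $v=0$ shows that $Z$ is similar to the companion matrix of $N/c_r$. ∎

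### C. Proof of Theorem 1

Differentiating (4) gives

$$E_n'(1)=E_{n-1}'(1)+\tfrac12\quad(n\ge2),\qquad E_n''(1)=E_{n-1}''(1)+E_{n-2}'(1)+\tfrac13\quad(n\ge3).$$

Since $E_1'=E_2''=0$, for $r\ge2$ we obtain

$$E_r'(1)=\frac{r-1}2,\qquad E_r''(1)=\frac{(r-2)(3r-5)}{12}.$$

By (4) and (5),

$$N-E_r=\sum_{j=2}^r\Big(c_j-\frac1{j!}\Big)(\sigma-1)^{j-1}E_{r-j}.\tag{15}$$

Let $\lambda_1,\dots,\lambda_{r-1}$ be the roots of $N$, and put $\mu_i=(1+\lambda_i)/(1-\lambda_i)$. The real part of $\mu_i$ has the sign of $1-|\lambda_i|$. Since $N(1)=1$,

$$\sum_i\frac1{1-\lambda_i}=N'(1),\qquad\sum_i\frac1{(1-\lambda_i)^2}=N'(1)^2-N''(1).$$

Using $\mu_i=2/(1-\lambda_i)-1$ and (15), we find

$$\sum_i\mu_i=2N'(1)-(r-1)=2c_2-1.$$

Under the root condition this sum is positive, which proves the first claim.

Under the hypotheses of the second claim, (15) shows that $N$ and $E_r$ have the same first two derivatives at $1$. Hence $\sum_i\mu_i=0$ and

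$$\sum_i\mu_i^2=4\big(E_r'(1)^2-E_r''(1)-E_r'(1)\big)+r-1=\frac{2(r-2)}3>0.$$

If all $\mu_i$ had nonnegative real part, they would all be purely imaginary, and this sum would be nonpositive. So some $|\lambda_i|>1$. ∎

### D. Proof of Theorem 2

Let $P(z)=\kappa+\sum_{j=1}^rc_jz^j$. Choose $\kappa\in\mathbb R$ so that the roots of $P$ have $r$ distinct exponentials. This excludes only countably many $\kappa$. Indeed, $P'$ and the polynomials $P(z+2\pi\mathrm in)-P(z)$, for integers $n\ne0$, are nonzero and independent of $\kappa$, and each of their roots excludes at most one value. Consider the linear system

$$P(d/dt)\,y=c_ru,\tag{16}$$

which has the form (1) and satisfies (2).

Within a sample interval, $P(d/dt)\dot y=0$. This is a closed linear equation for $(\xi,h^{r-1}y^{(r)})$ in the time $\tau$. Its coefficients are polynomial in $h$, and at $h=0$ they are those of the integrator chain. Hence

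$$\xi_{k+1}=Z_h\xi_k+B_hv_k,\qquad y_{k+1}-y_k=h(p_h\xi_k+q_hv_k),\tag{17}$$

where all coefficients are entire functions of $h$ and $Z_0=Z$.

*Growth.* Let $\lambda$ be a root of $N$ with $|\lambda|>1$, and let $e_1$ be the first basis vector. Every left eigenvector $\psi$ of $Z$ for $\lambda$ has $\psi e_1\ne0$. Otherwise $Ze_1=e_1-B/c_r$ would give $\psi B=0$. Then $\psi A=\lambda\psi$, which forces $\lambda=1$.

Choose eigenvalues $\lambda_h\to\lambda$ of $Z_h$, with unit left eigenvectors $\psi_h$. By compactness there is a $\delta>0$ such that $|\psi_he_1|\ge\delta$ and $|\lambda_h|\ge1+2\delta$ for small $h$. Let $K_1$ bound $|B_h|$. Then

$$|\psi_h\xi_{k+1}|\ge(1+2\delta)|\psi_h\xi_k|-K_1V.$$

Since $\xi_0=\dot y_0e_1$, the choice $Q=K_1/\delta^2$ gives, by induction,

$$|\xi_k|\ge|\psi_h\xi_k|\ge(1+\delta)^kK_1V/\delta.\tag{18}$$

This argument also applies to the integrator chain. There $y(t_k+h\tau)$ is a polynomial in $\tau$ of degree at most $r$, whose coefficients include $h\xi_k^j/j!$. Its maximum modulus on $[0,1]$ is therefore at least $h|\xi_k|/K$. With (18), this proves the claim for the chain.

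*Visibility at sample times.* We show that the pair $(p_1,Z_1)$, corresponding to $h=1$, is observable. Otherwise there is a complex $\xi_0\ne0$ with $Z_1\xi_0=\mu\xi_0$ and $p_1\xi_0=0$. Take $y_0=v_0=0$. Then (17) gives $x_1=\mu x_0$, while (16) and Lemma 1 give $c_ru_0=\kappa y_0+v_0=0$. So $x_0$ is an eigenvector of the unit-time flow of the unforced system. By the choice of $\kappa$, it is a nonzero multiple of $(1,z,\dots,z^{r-1})$ for a root $z$ of $P$. This contradicts $y_0=0$.

The determinant of the observability matrix of $(p_h,Z_h)$ is thus a nonzero entire function of $h$. For some $n$ and all small $h>0$, the inverse of this matrix has norm at most $h^{-n}$. If $|y_j|\le M$ for $k\le j\le k+r-1$, then (17) gives $|\xi_k|\le Kh^{-n-1}$. This contradicts (18) once $k$ exceeds a fixed multiple of $\log(1/h)$. ∎

### E. Proof of Theorem 4

The $r$ polynomials $(\sigma-1)^{j-1}E_{r-j}$ in (5) have degree less than $r$ and vanish to distinct orders at $1$. So $N$ determines unique coefficients $c_j$. They satisfy $c_1=N(1)=1$, and $c_r\ne0$ is the leading coefficient of $N$. Put $c_{r+1}=0$, $b=(0,\dots,0,1)$, and

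$$a_{i,i-1}=1\quad(2\le i<r),\qquad a_{r,i}=c_{i+1}-c_{i+2}\quad(1\le i<r),$$

with all other entries zero. For $j\ge2$ we get $b^\top a^{j-1}\mathbf 1=\sum_{i=j-1}^{r-1}a_{r,i}=c_j$. With Theorem 3, this proves the first claim.

By Lemma 1 and concavity, the feasible set of (OP) is closed and convex. There is thus a unique solution whenever this set is nonempty. Let $R=\min\{1,V/\alpha\}$ and $h\alpha\le1$. Suppose $d_{\mathcal C}(y_k)\le R$, and let $y^*$ be the nearest point of $\mathcal C$. The input with $v_k=\alpha(y^*-y_k)$ satisfies (8). It also satisfies (7), because

$$s_i(\hat y_k)\ge(1-h\alpha)s_i(y_k)+h\alpha s_i(y^*).$$

For small $h$, Theorem 3 applied to the inputs chosen up to step $k$ gives $d_{\mathcal C}(y_{k+1})\le R$. Induction proves feasibility and (9) for all time. For affine barriers, take $V=\alpha(\operatorname{diam}\mathcal C+1)$. By Remark 2, (8) is then redundant at every step of the induction. ∎

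### F. Proof of Theorem 5

We show that successive interventions of the filter expand a perturbation of $y_0$ by enough to outweigh the number of possible intervention patterns. The expansion is analogous to the growth of splines that vanish at their knots [16]. The counting follows the idea of one-step expansion estimates for billiards [17].

*Reduction.* Put $\beta=1-h\alpha$ and $p_k=(y_{k+1}-\beta y_k)/(1-\beta)$. Condition (7) is $|p_k|\le1$, which proves the claim about the samples. Define the scaled correction

$$\omega_k=\frac{h^r(u_k-u_k^d)}{r!\,(1-\beta)}.$$

By (6), $h^r(u-u^d)=\Delta^{r-1}(\sigma-\beta)\theta$ and $(1-\beta)p=(\sigma-\beta)E_r(\sigma)\theta$. Therefore

$$\Delta^{r-1}p=r!\,E_r(\sigma)\omega.$$

By (6), the same equation relates $r!\,\Delta y$ to $h^ru$. A unit pulse in $h^ru$, applied from rest, gives $r!\,y_j=j^r-(j-1)^r$ for $j\ge1$. Consequently

$$p_k=\nu_k+\omega_k,\qquad\nu_k=P_0(k)+\sum_{i<k}G(k-i)\omega_i,\tag{19}$$

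where

$$G(j)=(j+1)^r-2j^r+(j-1)^r,$$

and the nominal response $P_0$ is a polynomial of degree at most $r-2$ that depends linearly on $x_0$. The filter chooses $\omega_k=\operatorname{sat}(\nu_k)-\nu_k$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. Call step $k$ *active* if $|\nu_k|>1$.

If $y$ is bounded, then so are $x_k$ and $u_k$, since $y$ is a polynomial of degree at most $r$ on each sample interval. It thus suffices to show that $\omega$ is unbounded for almost every $x_0$.

The states for which $P_0$ is constant form a proper subspace, because $y(t)=t$ is a nominal motion. We discard them. Every other state has an active step. Adding $\zeta$ to $y_0$ adds $\zeta$ to $P_0$. By Fubini's theorem, it suffices to show, on each such line and for each $M$, that the set of $\zeta$ with $\sup_k|\omega_k|\le M$ is null.

*Patterns.* A *pattern* lists the first $n$ active steps $k_1<\dots<k_n$ and the signs of $\nu$ at these steps. Put $\ell_i=k_{i+1}-k_i$. For a fixed pattern, the formulas

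$$\omega_{k_i}=\pm1-P_{i-1}(k_i),\qquad P_i=P_{i-1}+\omega_{k_i}G(\cdot-k_i)$$

define affine functions of $\zeta$. For values of $\zeta$ with this pattern, $\nu_k=P_i(k)$ from step $k_i+1$ up to and including the next active step. Let

$$D_i=\partial_\zeta P_{i-1}(k_i),\qquad\rho_i(j)=\partial_\zeta P_{i-1}(k_i+j)/D_i,\qquad H_i=G-\rho_i.$$

Then $D_1=1$, $\rho_1=1$, and $\partial_\zeta P_i(k_i+j)=-D_iH_i(j)$. It follows that

$$D_{i+1}=-D_iH_i(\ell_i),\qquad\rho_{i+1}(j)=\frac{H_i(\ell_i+j)}{H_i(\ell_i)}.\tag{20}$$

We show below that each $H_i$ is positive and unbounded on the integers $j\ge1$. This justifies the divisions and has two further consequences.

First, if there are no active steps after $k_n$, then $P_n$ is bounded on the later integers. This holds for at most one $\zeta$ per pattern. So only countably many $\zeta$ have finitely many active steps, and we discard them.

Second, $\partial_\zeta\omega_{k_n}=-D_n$. For each pattern, therefore,

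$$\operatorname{meas}\{\zeta\text{ with this pattern}:|\omega_{k_n}|\le M\}\le2M/|D_n|.\tag{21}$$

**Case $r\ge4$.** The polynomials $G$ and $\Delta G$ have nonnegative coefficients and degrees $r-2$ and $r-3$. Hence, for integers $\ell,j\ge1$,

$$\Delta G(\ell)\le(2^{r-2}-1)G(\ell),\qquad\Delta G(\ell+j)\le(\ell+1)^{r-3}\Delta G(j).\tag{22}$$

Displaying the dependence on $r$, we have $G_{r+1}(\ell)-(\ell+1)G_r(\ell)=2\ell^r-2(\ell-1)^r\ge0$ and $G_4(\ell)=12\ell^2+2$. Thus

$$G(\ell)\ge12\ell^2,\qquad G(\ell)\ge4(\ell+1)^{r-3}.\tag{23}$$

We claim that every $\rho_i$ satisfies

$$\rho_i(1)\le\tfrac12G(1),\qquad0\le\Delta\rho_i(j)\le\tfrac12\Delta G(j)\quad(j\ge1).\tag{24}$$

This holds for $i=1$. If it holds for $i$, then $H_i\ge G/2$ and $0\le\Delta H_i\le\Delta G$ on $j\ge1$. By (20),

$$0\le\Delta\rho_{i+1}(j)\le\frac{2\Delta G(\ell_i+j)}{G(\ell_i)}\qquad(j\ge0).$$

For $j=0$, (22) gives $\rho_{i+1}(1)\le2^{r-1}-1=G(1)/2$. For $j\ge1$, (22) and (23) give the second part of (24). This proves the claim.

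It follows that $|D_{i+1}|\ge6\ell_i^2|D_i|$. Fix the first active step and its sign. Summing (21) over all later gaps and signs gives at most

$$2M\Big(\sum_{\ell\ge1}\frac2{6\ell^2}\Big)^{n-1}=2M\Big(\frac{\pi^2}{18}\Big)^{n-1},$$

which tends to zero as $n\to\infty$. There are countably many choices for the first active step, so this case is complete.

**Case $r=3$.** Here $G(j)=6j$. Write $\rho_i(j)=1+\varepsilon_ij$, so that $H_i(j)=(6-\varepsilon_i)j-1$. By (20),

$$\varepsilon_1=0,\qquad\frac1{\varepsilon_{i+1}}=\ell_i-\frac1{6-\varepsilon_i}.$$

By induction, $0\le\varepsilon_i\le4/3$ and $1/\varepsilon_{i+1}\ge\ell_i-3/14$. In particular, $H_i$ is positive and unbounded on $j\ge1$. The slope $S_i=-D_i(6-\varepsilon_i)$ of $\partial_\zeta P_i$ satisfies $S_i=\varepsilon_{i+1}D_{i+1}$, so $S_{i+1}=-S_i(6/\varepsilon_{i+1}-1)$. Since $|S_1|=6$ and $|D_n|\ge|S_n|/6$,

$$|D_n|\ge\prod_{i<n}\Lambda(\ell_i),\qquad\Lambda(\ell)=6\ell-\tfrac{16}7.\tag{25}$$

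The series $\sum_\ell1/\Lambda(\ell)$ diverges, so we must restrict the possible patterns. By (19),

$$\nu_{k+1}-2\nu_k+\nu_{k-1}=6\big(\operatorname{sat}(\nu_k)-\nu_k\big),\qquad k\ge1.$$

If $\nu_k>1$, this reads $\nu_{k+1}+4\nu_k+\nu_{k-1}=6$. By this identity and its mirror image, a maximal run of consecutive active steps of one sign has at most two steps. Call such a run a *collision*.

Consider a collision other than the first. By symmetry, let it begin with $\nu_k=1+d$ and incoming speed $q=\nu_k-\nu_{k-1}$, where $0<d\le q$. Then $\nu_{k+1}=1+q-5d$.

- If $d\ge q/5$, the collision has one step, and $\nu$ then decreases with speed $6d-q$.
- If $d<q/5$, it has two steps, and $\nu$ then decreases with speed $5q-24d$.

In both cases the outgoing speed lies in $[q/5,5q]$, and the next collision has the opposite sign.

Suppose collisions of opposite signs are separated by a gap $\ell$, crossed with speed $q$. Then $(\ell-2)q\le2<\ell q$. Two successive such gaps $\ell,\ell'$ therefore satisfy

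$$\ell'\le5\ell+1,\qquad\ell\le5\ell'+1.\tag{26}$$

Fix the pattern through the third collision, for which there are countably many choices. Each later collision is specified by its preceding gap $\ell'$ and by whether it has one step or two. By (25), these two options together contribute at most the factor

$$W(\ell')=\frac{1+1/\Lambda(1)}{\Lambda(\ell')}=\frac{11/52}{\ell'-8/21}$$

to the sum of the bounds (21). By convexity of $W$, for $2\le i\le j$,

$$\sum_{\ell'=i}^jW(\ell')\le\int_{i-1/2}^{j+1/2}W=\frac{11}{52}\log\frac{42j+5}{42i-37}.$$

Define weights $\chi(1)=2/3$ and $\chi(\ell)=1$ for $\ell\ge2$, and note that $W(1)\chi(1)<0.23$. Let $\Sigma(\ell)$ be the sum of $W(\ell')\chi(\ell')$ over the gaps allowed by (26).

- If $\ell=1$, then $\ell'\le6$, so $\Sigma(\ell)<0.23+0.36$.
- If $2\le\ell\le6$, then $\ell'\le31$, so $\Sigma(\ell)<0.23+0.71$.
- If $\ell\ge7$, then $i\le\ell'\le25i+6$ with $i=\lceil(\ell-1)/5\rceil\ge2$. So $\Sigma(\ell)\le\frac{11}{52}\log\frac{2357}{47}<0.83$.

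In every case $\Sigma(\ell)\le0.94\,\chi(\ell)$. The sum of (21) over all continuations by $n$ collisions is therefore at most a constant times $0.94^n$. This tends to zero, which completes the proof. ∎

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.

[2] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[3] G. Bahati, P. Ong, and A. D. Ames, "Sample-and-hold safety with control barrier functions," arXiv:2304.08685, 2023.

[4] A. J. Taylor, V. D. Dorobantu, R. K. Cosner, Y. Yue, and A. D. Ames, "Safety of sampled-data systems with control barrier functions via approximate discrete time models," arXiv:2203.11470, 2022.

[5] D. Nešić, A. R. Teel, and P. V. Kokotović, "Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations," *Systems Control Lett.*, vol. 38, 1999.

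[6] X. Tan, E. Daş, A. D. Ames, and J. W. Burdick, "Zero-order control barrier functions for sampled-data systems with state and input dependent safety constraints," arXiv:2411.17079, 2024.

[7] J. Xu and B. Alrifaee, "TTCBF: A truncated Taylor control barrier function for high-order safety constraints," arXiv:2601.15196, 2026.

[8] K. J. Åström, P. Hagander, and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, 1984.

[9] S. R. Weller, W. Moran, B. Ninness, and A. D. Pollington, "Sampling zeros and the Euler-Frobenius polynomials," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[10] J. I. Yuz and G. C. Goodwin, "On sampled-data models for nonlinear systems," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[11] F. R. Loscalzo and T. D. Talbot, "Spline function approximations for solutions of ordinary differential equations," *SIAM J. Numer. Anal.*, vol. 4, 1967.

[12] D. W. Clarke and P. J. Gawthrop, "Self-tuning controller," *Proc. IEE*, vol. 122, 1975.

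[13] G. Dahlquist, "Convergence and stability in the numerical integration of ordinary differential equations," *Math. Scand.*, vol. 4, 1956.

[14] M. W. Spong, "Modeling and control of elastic joint robots," *J. Dyn. Syst. Meas. Control*, vol. 109, 1987.

[15] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[16] G. Birkhoff and C. de Boor, "Error bounds for spline interpolation," *J. Math. Mech.*, vol. 13, 1964.

[17] N. Chernov and R. Markarian, *Chaotic Billiards*. American Mathematical Society, 2006.
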